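\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\MI}{\mathcal{M}_{\mathrm{IS}}}
\newcommand{\MP}{\mathcal{M}_{\mathrm{PS}}}

\title{\bf When do the bounds for separable and natural mediation effects coincide?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation effects can be defined through nested counterfactuals (natural effects) or through interventions on components of treatment (separable effects). Randomization identifies neither kind if the post-treatment variables have unmeasured common causes. Breum, Didelez, Gabriel and Sachs found that the two kinds then have the same sharp bounds in a two-arm trial with one or two binary intermediate variables, assuming that the components act separately in every individual. We replace this assumption by one on population distributions, under which natural and separable effects can differ. We allow any finite longitudinal process and any set of observed and target arms. We prove that the two assumptions generate the same distributions, for every process, if and only if each component takes at most two levels and no two components occur in all four combinations. In a two-arm trial this covers all terms of a sequential decomposition of the total effect jointly. It does not cover interaction contrasts, whose bounds can differ in width by a factor approaching two. With a third arm, a risk that is identified under one assumption can be almost unrestricted under the other. For two components we also characterize the processes for which the bounds coincide in every design. Finally, we give the common two-arm bounds in closed form.
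\end{abstract}

\section{Introduction}

Natural direct and indirect effects \citep{RG92,Pearl01} compare outcomes when the treatment is held at one level and the mediator takes the value it would have had under another. Separable effects \citep{RR10,Didelez19,Stensrud22} instead split the treatment into components, each acting directly on its own part of the causal process, and compare trial arms in which the components receive different levels. The attraction of separable effects is that both the estimand and the assumptions can refer to experiments that could in principle be run.

When identification fails, one can report bounds. Without unmeasured confounding, \citet{RR10} and \citet{Miles17} bounded natural effects, and \citet{Levis26} gave sharp bounds on path-specific and separable effects in the presence of measured post-treatment confounders. With arbitrary unmeasured confounding of the post-treatment variables, sharp bounds on natural effects were found by \citet{Sjolander09} for one binary mediator and by \citet{Gabriel23} for two. \citet{Breum25} applied the symbolic linear programming method of \citet{Sachs23} to separable effects in these two settings. Their main result is that the sharp bounds are the same as for natural effects.

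That result is derived in a structural equation model in which each component has no effect, in any individual, on the mechanisms governed by the other components. In such a model the separable and the natural counterfactual are the same random variable. However, the assumption equates counterfactuals from different arms, so no experiment can verify it. It is therefore of interest whether the coincidence survives when separability is assumed only for population distributions. Individual-level and population-level exclusion restrictions are distinguished by \citet{RR13}, and their consequences for instrumental variable bounds are reviewed by \citet{Swanson18}.

In this work we show that the coincidence survives, that it extends to every finite longitudinal process and to the distribution of the entire history, and we determine where it ends. Theorem~\ref{thm:design} characterizes the sets of arms for which it holds for every process, and Theorem~\ref{thm:lp} describes the common identified set by a linear system of small size. Theorem~\ref{thm:tree} characterizes, for two components, the processes for which it holds for every set of arms. Theorem~\ref{thm:formula} is a closed form that contains the bounds of \citet{Breum25} under randomization as special cases.

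Several ingredients come from other fields. The gap between the two assumptions is of the same nature as the gap between local and no-signalling models in Bell experiments \citep{Fine82,RVG15,Brask17}. Two of our counterexamples adapt inequalities of \citet{Bonet01} and \citet{Zohren08}. Our condition on the arms is the four-gamete condition of phylogenetics \citep{Buneman71,Gusfield91}, and our linear constraints are the sequence-form constraints of game theory \citep{vonStengel96}. The proofs use the coupling theorem of \citet{Strassen65} and gluing along a tree as in \citet{Vorobev62}. To our knowledge, the four theorems themselves are new.

Sections~\ref{sec:prelim} and~\ref{sec:estimands} set out the models and estimands, and Section~\ref{sec:previous} recalls the existing bounds. The results are stated in Section~\ref{sec:results}, compared with earlier ones in Section~\ref{sec:relation} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:discussion} concludes. All proofs are in the Supplementary Materials.

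\section{Preliminaries}\label{sec:prelim}

\subsection{Event trees and treatment components}

We describe the post-treatment process by a finite rooted \emph{event tree}, as in \citet{Robins86}. A node is a partial history, and its children are the possible results of the next measurement. Impossible transitions, such as leaving an absorbing state, are left out. Every non-leaf node $h$ has a set $\ch(h)$ of at least two children.

The set of leaves, or complete histories, is $\Omega$, and $\Omega_v$ is the set of leaves at or below the node $v$. We write $h\prec v$ if $h$ is a strict ancestor of $v$, and then $[h,v]$ is the child of $h$ that leads to $v$. The last common node of two leaves $z,z'$ is $z\wedge z'$. For a distribution $P$ on $\Omega$ we put $P(v)=P(\Omega_v)$.

The treatment has $J$ components, each with finitely many levels. An \emph{arm} is any vector of levels $a=(a_1,\dots,a_J)$. Each non-leaf node \emph{belongs to} at most one component, the one that may affect its transition directly. This assignment is part of the event tree. Two arms \emph{agree at $h$} if they give the same level to the component to which $h$ belongs, or if $h$ belongs to no component.

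\subsection{Three settings}

The first two settings are those of \citet{Breum25}. All variables and components are binary.

\begin{description}
\item[Setting I: simple mediation.] A mediator $M$ is followed by an outcome $Y$. The root belongs to $A^M$ and the two $Y$-nodes belong to $A^Y$.
\item[Setting II: post-treatment confounding.] A further variable $L$ precedes $M$. The $L$-node belongs to (a) $A^M$, (b) $A^Y$, or (c) a third component $A^L$.
\item[Setting III: competing events.] As in \citet{Stensrud22}, the non-leaf nodes form a sequence $D_1,Y_1,\dots,D_K,Y_K$. At $D_k$ a competing event may occur, and at $Y_k$ the event of interest may occur. Either event ends the history. The nodes $D_k$ belong to $A^D$ and the nodes $Y_k$ to $A^Y$.
\end{description}

\subsection{`Individual' versus `population' separability}

Let $X_h(a)\in\ch(h)$ be the transition that would be made at $h$ if arm $a$ were assigned and the history were set to $h$. Following these transitions from the root gives the counterfactual history $Z(a)\in\Omega$, with distribution $P_a$. We impose no independence between transitions at different nodes, so unmeasured confounding is arbitrary.

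\begin{description}
\item[(IS) Individual separability.] If $a$ and $b$ agree at $h$, then $X_h(a)=X_h(b)$ almost surely.
\end{description}

To state the population version, define for arms $a,b$ and a node $v$
\[
r_{ab}(v)=\Pr\{X_h(a)=[h,v]\text{ for all } h\prec v \text{ at which $a$ and $b$ agree}\}.
\]
This is the probability of seeing the history $v$ in a single experiment: assign arm $a$, and force the transition towards $v$ wherever $a$ and $b$ disagree.

\begin{description}
\item[(PS) Population separability.] For all arms $a,b$ and all nodes $v$, $r_{ab}(v)=r_{ba}(v)$.
\end{description}

Clearly (IS) implies (PS). Each equation in (PS) compares two randomized experiments, and can be checked if the intermediate variables can be intervened on. In Setting I, (PS) says that the distribution of the mediator does not depend on $A^Y$, and that the distribution of the outcome with the mediator fixed does not depend on $A^M$.

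One could also ask for the following intermediate condition.

\begin{description}
\item[(PS+)] For all arms $a,b$ and each leaf $z$, the vectors $(X_h(a))_h$ and $(X_h(b))_h$, indexed by the nodes $h\prec z$ at which $a$ and $b$ agree, have the same distribution.
\end{description}

All our counterexamples satisfy (PS+). Every result below therefore remains true with (PS+) in place of (PS).

\section{Estimands and identification}\label{sec:estimands}

A trial randomizes individuals to a set $D$ of arms, independently of the counterfactuals, and so identifies $P_a$ for $a\in D$. The estimands are functions of $P_t$ for one or more target arms $t$. In the usual \emph{two-arm trial}, the components are binary and $D=\{\mathbf 0,\mathbf 1\}$; we then write $P_0,P_1$ for the observed distributions. With two components, let $\theta_{yd}$ be the risk of the outcome when $A^Y=y$ and the other component equals $d$. The separable direct and indirect effects are
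\[
\mathrm{SDE}(d)=\theta_{1d}-\theta_{0d},\qquad \mathrm{SIE}(y)=\theta_{y1}-\theta_{y0}.
\]

For a set $E$ of arms, let $\MI(E)$ and $\MP(E)$ be the sets of families $(P_a)_{a\in E}$ that can arise under (IS) and (PS). Both assumptions are linear restrictions on a finite joint distribution, so both sets are convex polytopes. Fixing the observed $P_a$ gives the \emph{identified set} for the remaining ones. The \emph{sharp bounds} on a linear estimand are its minimum and maximum over this set, and every value between them is attained.

Natural effects use only the counterfactuals $X_h(\mathbf 0)$ and $X_h(\mathbf 1)$. The nested counterfactual associated with $t\in\{0,1\}^J$ follows $X_h(\mathbf 1)$ at the nodes whose component has level $1$ in $t$, and $X_h(\mathbf 0)$ elsewhere. Under (IS) this history equals $Z(t)$ \citep{RR10}. Conversely, take any joint distribution of the $X_h(\mathbf 0)$ and $X_h(\mathbf 1)$ in which the two are equal at nodes that belong to no component. The same rule extends it to all arms, and the extension satisfies (IS). Thus \emph{in a two-arm trial, the identified sets for natural effects are exactly the identified sets under} (IS).

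Under (PS), natural and separable effects are different quantities. For example, in Setting I let $\xi\in\{0,1\}$ be a fair coin and let $M=\xi$ in every arm. With the mediator set to $m$, let $Y=1\{m\ne\xi\}$ in the arm $(A^Y,A^M)=(1,0)$ and $Y=1\{m=\xi\}$ in the other arms. Then (PS+) holds. The natural direct effect $\mathrm{NDE}(0)$ is $0$, whereas $\mathrm{SDE}(0)=-1$.

\section{Exclusion restrictions and previous bounds}\label{sec:previous}

The structural equations of \citet{Breum25}, with an unrestricted unmeasured confounder, are equivalent to (IS) in Settings I and II. Let $N=M$ in Setting I, and $N=(L,M)$ in Settings II(a) and II(b). Their bounds, which are also those of \citet{Sjolander09} and \citet{Gabriel23}, amount to
\begin{equation}\label{eq:old}
P_t(Y=y)\ \ge\ \max\Big[0,\ \max_n\big\{P_{1-c}(N=n)+P_c(N=n,Y=y)-1\big\}\Big],\qquad y=0,1,
\end{equation}
for the target $t$ with $A^Y=c$ and $A^M=1-c$.

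These bounds were obtained by solving a linear program over response types. For binary components such a program has $\prod_h|\ch(h)|^2$ variables, which is $4^7$ in Setting II and grows exponentially with the number of nodes. Response types also build in (IS), so this calculation does not show whether \eqref{eq:old} is valid under (PS).

\section{New bounds for separable and natural effects}\label{sec:results}

\subsection{The designs for which the bounds coincide}

Call a nonempty set $E$ of arms \emph{tree-like} if
\begin{description}
\item[(C1)] each component takes at most two levels in $E$, and
\item[(C2)] each pair of components takes at most three joint values in $E$.
\end{description}
In applications $E$ consists of the observed arms together with the target arms.

\begin{theorem}\label{thm:design}
For a nonempty set $E$ of arms, the following are equivalent.
\begin{enumerate}
\item[(i)] $E$ is tree-like.
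\item[(ii)] $\MI(E)=\MP(E)$ for every event tree.
\item[(iii)] For every event tree, all $D\subset E$ and $t\in E\setminus D$, all data in $\MI(D)$ and every $B\subseteq\Omega$, the sharp bounds on $P_t(B)$ are the same under \textup{(IS)} and \textup{(PS)}.
\end{enumerate}
\end{theorem}

By (iii), a design that is not tree-like gives rise to different bounds even for data that refute neither assumption.

The common set in (ii) has an explicit description. A \emph{skeleton} of $E$ is a tree whose vertices are distinct arms, including all arms in $E$, such that each component changes its level along at most one edge. A skeleton has at most $J$ edges. For arms $a,b$, say that $P_a$ and $P_b$ are \emph{linked} if there are numbers $x(v)$, one for each node of the event tree, such that
\begin{equation}\label{eq:link}
\begin{aligned}
&x(\mathrm{root})=1,\qquad x(v)\ge\max\{P_a(v),P_b(v)\} &&\text{for all } v,\\
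&\textstyle\sum_{v\in\ch(h)}x(v)=x(h) &&\text{if $a,b$ agree at $h$},\\
&x(v)=x(h)\ \text{ for all } v\in\ch(h) &&\text{if $a,b$ disagree at $h$}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:lp}
Every tree-like set $E$ has a skeleton. Fix any skeleton. A family $(P_a)_{a\in E}$ lies in $\MI(E)$, and equivalently in $\MP(E)$, if and only if it extends to a family of distributions on all vertices of the skeleton in which adjacent distributions are linked.
\end{theorem}

For an event tree with $n$ nodes, the sharp bounds on any linear contrast are therefore the values of linear programs with $O(Jn)$ variables and constraints. The system is feasible exactly when the data are compatible with separability.

\begin{corollary}\label{cor:chain}
In a two-arm trial, let $T\subseteq\{0,1\}^J$ be a set of target arms. The joint identified set for $(P_t)_{t\in T}$ under \textup{(PS)} equals that for the corresponding nested counterfactuals, for every event tree and all data compatible with \textup{(IS)}, if and only if $T$ is totally ordered componentwise.
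\end{corollary}

A single target always qualifies. So do all the arms met when the components are switched on one after another, which is how the total effect is decomposed. The skeleton is then the path through these arms from $\mathbf 0$ to $\mathbf 1$. A contrast that mixes two different decompositions does not qualify, and the discrepancy can be large.

\begin{proposition}\label{prop:gap}
Consider Setting III with $K\ge4$.
\begin{enumerate}
\item[(a)] Suppose that in both arms of a two-arm trial the event of interest occurs with probability one, at a time uniform on $\{1,\dots,K\}$. The sharp bounds on $\mathrm{SDE}(1)-\mathrm{SDE}(0)$ are $[0,1]$ under \textup{(IS)} and $[0,\,2-2/K]$ under \textup{(PS)}.
\item[(b)] There are data on the arms $(A^Y,A^D)=(0,0),(1,0),(1,1)$, compatible with \textup{(IS)}, for which \textup{(IS)} identifies $\theta_{01}=1$ while the sharp bounds under \textup{(PS)} are $[2/(K-1),\,1]$.
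\end{enumerate}
\end{proposition}

\subsection{The processes for which the bounds coincide}

Theorem~\ref{thm:design} fixes the arms and varies the event tree. For two components we can also do the reverse.

\begin{theorem}\label{thm:tree}
Suppose that there are two binary components and that every non-leaf node belongs to one of them. Then $\MI(E)=\MP(E)$ for all $E\subseteq\{0,1\}^2$ if and only if the component to which the nodes belong changes at most once along each path from the root.

If it changes at least twice along some path, then for any three arms there are data compatible with \textup{(IS)} and an event whose probability in the fourth arm must be $0$ under \textup{(IS)}, but can take any value in $[0,1/2]$ under \textup{(PS)}.
\end{theorem}

\subsection{A closed form for two-arm trials}

Consider a two-arm trial in which every non-leaf node belongs to a component. Fix a target $t$ and an event $B\subseteq\Omega$. Let $c(h)\in\{0,1\}$ be the level that $t$ gives to the component of $h$. For $c=0,1$, define from the leaves upwards
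\begin{equation}\label{eq:s}
s_c(z)=P_c(z)\,1\{z\in B\},\qquad
s_c(h)=\begin{cases}
\sum_{v\in\ch(h)}s_c(v), & c(h)=c,\\[3pt]
\sum_{v\in\ch(h)}s_c(v)\,1\{\Omega_h\setminus\Omega_v\subseteq B\}, & c(h)\ne c.
\end{cases}
\end{equation}
Informally, $s_c(v)$ is the probability that the history in arm $c$ passes through $v$ and guarantees $B$ for the target history, should the latter also reach $v$. Next define from the root downwards
\begin{equation}\label{eq:e}
e(\mathrm{root})=0,\qquad e(v)=e(h)+s_{c(h)}(h)-s_{c(h)}(v)\quad\text{for } v\in\ch(h),
\end{equation}
and put
\begin{equation}\label{eq:LB}
\mathrm{LB}(B)=\max_v\Big[e(v)+\max\big\{P_0(v)+s_1(v),\ P_1(v)+s_0(v)\big\}\Big]-1,
\end{equation}
where $v$ ranges over all nodes.

\begin{theorem}\label{thm:formula}
In this situation every pair $(P_0,P_1)$ is compatible with \textup{(IS)}, and
\[
\mathrm{LB}(B)\ \le\ P_t(B)\ \le\ 1-\mathrm{LB}(\Omega\setminus B).
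\]
These bounds are valid and sharp under \textup{(PS)}, under \textup{(IS)}, and for the nested counterfactual associated with $t$.
\end{theorem}

Each bound has two terms per node and is computed in two passes through the tree.

\section{Relation to previous bounds}\label{sec:relation}

\subsection{Setting I}

For $B=\{Y=y\}$, formula \eqref{eq:LB} reduces to \eqref{eq:old}; see Section~\ref{app:special}. The bounds of \citet{Sjolander09} thus remain valid for separable effects under (PS), although the estimand may then differ from the natural effect. By Theorem~\ref{thm:tree}, (IS) and (PS) also give the same bounds in three-arm trials and have the same testable implications in four-arm trials, for any finite mediator and outcome.

\subsection{Setting II}

Formula \eqref{eq:LB} again reduces to \eqref{eq:old} in models (a) and (b). In model (c), the targets with $A^L=A^M$ or $A^L=A^Y$ are those of (a) and (b). The remaining targets have $A^M=A^Y=c$ and $A^L=1-c$, and for them \eqref{eq:old} holds with $N=L$.

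\citet{Breum25} observed that (a) and (b) lead to identical bounds. Theorem~\ref{thm:tree} shows that these models behave differently once a third arm is observed. In (a) the components along a path are $A^M,A^M,A^Y$, so (IS) adds nothing to (PS) in any design. In (b) they are $A^Y,A^M,A^Y$, and (IS) can identify a probability $P_t(L=\ell,M=m)$ that (PS) leaves undetermined.

Model (b) also describes survival mediation \citep{Didelez19}, with $L$ indicating death in a first period and $Y$ death by the end of a second. Then $L=1$ is a leaf, and \eqref{eq:old} is no longer sharp. Theorem~\ref{thm:formula} gives the sharp lower bound
\begin{equation}\label{eq:surv}
\theta_{10}\ \ge\ P_1(L=1)+\max\Big[0,\ \max_m\big\{P_0(L=0,M=m)+P_1(L=0,M=m,Y=1)-1\big\}\Big],
\end{equation}
while the upper bound is unchanged.

\section{Numerical example}\label{sec:example}

Table~\ref{tab:ex} gives hypothetical data for the survival version of Setting II(b). The risk of death is $0.15$ under control and $0.50$ under treatment.

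\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
 & $L=1$ & \multicolumn{4}{c}{$L=0$ and $(M,Y)$ equal to}\\
 & & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\ \hline
Control & 0.05 & 0.77 & 0.08 & 0.08 & 0.02\\
Treatment & 0.25 & 0.40 & 0.20 & 0.10 & 0.05\\ \hline
\end{tabular}
\caption{Hypothetical distributions of histories in a two-arm trial.}
\label{tab:ex}
\end{table}

If early deaths are coded as $M=0$, $Y=1$, then \eqref{eq:old} gives $0.05\le\theta_{10}\le0.75$, so that $\mathrm{SDE}(0)\in[-0.10,0.60]$. By \eqref{eq:surv} the sharp lower bound on $\theta_{10}$ is $0.30$, so that $\mathrm{SDE}(0)\in[0.15,0.60]$. The sign of the direct effect is thus determined by randomization and population separability alone.

\section{Discussion}\label{sec:discussion}

\citet{Breum25} concluded that under unmeasured confounding the data carry the same information about separable and natural effects. Our results support this conclusion for any one sequential decomposition of the total effect in a two-arm trial, for any finite process and without individual-level exclusion restrictions. For interaction contrasts, or with arms that complete a $2\times2$ factorial, a response-type linear program may owe much of its precision to (IS). An analyst who wishes to rely only on experimentally checkable assumptions should check (C1) and (C2), or the condition of Theorem~\ref{thm:tree}, before using one.

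Theorems~\ref{thm:design} and~\ref{thm:tree} quantify over all trees and all designs respectively, and do not decide every individual pair of a tree and a design. Our example for the necessity of (C1) uses nodes that belong to no component. We have not treated nodes affected by several components, exclusion restrictions among the post-treatment variables, path-specific effects with a recanting witness, or sampling uncertainty.

\newpage
\centerline{\bf\LARGE Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Couplings of histories}

The only external result we use is the finite form of the theorem of \citet{Strassen65}, which is also a case of the max-flow min-cut theorem. For distributions $P,Q$ on a finite set $\Omega$ and any $R\subseteq\Omega\times\Omega$,
\begin{equation}\label{eq:strassen}
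\min_\pi \pi(R)=\max\{P(F)+Q(G)-1:\ F\times G\subseteq R\}.
\end{equation}
Here $\pi$ ranges over the couplings of $P$ and $Q$, and $F$ or $G$ may be empty.

Call leaves $z,z'$ \emph{compatible for the arms $a,b$} if $z=z'$ or if $a$ and $b$ disagree at $z\wedge z'$.

\begin{lemma}\label{lem:real}
A family $(P_a)_{a\in E}$ lies in $\MI(E)$ if and only if there are jointly distributed $Z_a\sim P_a$, $a\in E$, such that almost surely $Z_a,Z_b$ are compatible for $a,b$, for all $a,b\in E$.
\end{lemma}

\begin{proof}
Under (IS), $Z(a)$ and $Z(b)$ cannot separate at a node where $a$ and $b$ agree.

Conversely, let such $Z_a$ be given, and define $X_h(a)$ for every arm $a$ as follows. If some $b\in E$ agrees with $a$ at $h$ and has $h\prec Z_b$, put $X_h(a)=[h,Z_b]$. Otherwise let $X_h(a)$ be a fixed child of $h$. Any two such arms $b$ agree with each other at $h$, so by compatibility they give the same child. The definition satisfies (IS), and $Z(a)=Z_a$ for $a\in E$.
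\end{proof}

\begin{lemma}\label{lem:ps}
Under \textup{(PS)}, $P_a$ and $P_b$ are linked for all arms $a,b$.
\end{lemma}

\begin{proof}
Take $x=r_{ab}=r_{ba}$, and let $H_v$ be the event whose probability defines $r_{ab}(v)$. At the root, $H_v$ is the sure event. If $a,b$ agree at $h$, the events $H_v$, $v\in\ch(h)$, partition $H_h$. If they disagree, all these events equal $H_h$. Finally, $Z(a)\in\Omega_v$ implies $H_v$, so $P_a(v)\le r_{ab}(v)$. In the same way $P_b(v)\le r_{ba}(v)$.
\end{proof}

The next lemma extends to arbitrary event trees the fact that the instrumental inequality of \citet{Pearl95} is sufficient for a binary instrument; compare \citet{Bonet01}.

\begin{lemma}\label{lem:pair}
If $P_a$ and $P_b$ are linked, they have a coupling that is almost surely compatible for $a,b$.
\end{lemma}

\begin{proof}
Let $R$ be the set of incompatible pairs and let $F\times G\subseteq R$. Write $F_v=F\cap\Omega_v$ and $G_v=G\cap\Omega_v$. We show by induction from the leaves that
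\[
P_a(F_v)+P_b(G_v)\le x(v).
\]
If $F_v$ or $G_v$ is empty, this follows from the first line of \eqref{eq:link}. That covers the leaves, because a leaf is compatible with itself. If $a,b$ agree at $h$, add the inequalities for the children of $h$. If they disagree at $h$ and both $F_h$ and $G_h$ are nonempty, no member of $F_h$ can separate from a member of $G_h$ at $h$. Hence $F_h\cup G_h\subseteq\Omega_v$ for a single child $v$, and the claim follows from $x(v)=x(h)$.

At the root we obtain $P_a(F)+P_b(G)\le1$. By \eqref{eq:strassen}, some coupling gives $R$ probability zero.
\end{proof}

Compatibility is not transitive in general, since two histories can pass through a node that a third never reaches. It is transitive when the middle arm lies between the other two.

\begin{lemma}\label{lem:between}
Let $a,b,d$ be arms with $b_j\in\{a_j,d_j\}$ for every $j$. If $z_a,z_b$ are compatible for $a,b$ and $z_b,z_d$ are compatible for $b,d$, then $z_a,z_d$ are compatible for $a,d$.
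\end{lemma}

\begin{proof}
Suppose that $z_a\ne z_d$ and let $h=z_a\wedge z_d$. If $z_b\notin\Omega_h$, then $z_b$ separates from both $z_a$ and $z_d$ at the same node $g\prec h$. But $b$ agrees at $g$ with $a$ or with $d$, which contradicts compatibility. So $z_b\in\Omega_h$.

If $a,d$ agreed at $h$, then $b$ would agree with both, and compatibility would give $[h,z_a]=[h,z_b]=[h,z_d]$. This contradicts the definition of $h$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lp}}

\subsection{Existence of a skeleton}

This is the classical construction of a perfect phylogeny \citep{Buneman71,Gusfield91}, included for completeness. Fix $b^0\in E$ and let $C_j=\{a\in E:a_j\ne b^0_j\}$. Number the components so that the nonempty sets are $C_1,\dots,C_m$, with $|C_1|\ge\dots\ge|C_m|$. By (C1), each of these components takes exactly one level in $E$ other than its level in $b^0$.

If two of the sets met and neither contained the other, the two components would take four joint values, counting that of $b^0$. So by (C2),
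\begin{equation}\label{eq:laminar}
i\le j\ \text{ and }\ C_i\cap C_j\ne\emptyset\quad\Longrightarrow\quad C_i\supseteq C_j .
\end{equation}

Let $I_0=\emptyset$ and $I_j=\{i\le j:C_i\supseteq C_j\}$ for $1\le j\le m$. Let $b^j$ be $b^0$ with the components in $I_j$ switched to their other level. These arms are distinct, since $\max I_j=j$. Let $p(j)$ be the largest element of $I_j\setminus\{j\}$, or $0$ if there is none. By \eqref{eq:laminar}, $I_j=I_{p(j)}\cup\{j\}$. Joining each $b^j$ to $b^{p(j)}$ therefore gives a tree in which component $j$ changes only along that edge.

Finally, let $a\in E\setminus\{b^0\}$, and let $j$ be the largest index with $a\in C_j$. By \eqref{eq:laminar}, $\{i:a\in C_i\}=I_j$, so $a=b^j$.

\subsection{The characterization}

We have $\MI(E)\subseteq\MP(E)$. A model satisfying (PS) specifies $P_a$ for all arms, so by Lemma~\ref{lem:ps} every family in $\MP(E)$ has an extension of the stated kind. It remains to show that a family with such an extension lies in $\MI(E)$.

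For each edge of the skeleton choose a coupling as in Lemma~\ref{lem:pair}. Draw $Z_a\sim P_a$ at one vertex. Then move outwards through the skeleton, drawing each new history from its conditional distribution, under the coupling on that edge, given the neighbouring history already drawn. Every $Z_a$ has distribution $P_a$, and adjacent histories are almost surely compatible.

Suppose that $b$ lies on the path of the skeleton from $a$ to $d$. Each component changes along at most one edge, so it is constant from $a$ to $b$ or from $b$ to $d$. Thus $b_j\in\{a_j,d_j\}$ for every $j$. By Lemma~\ref{lem:between} and induction on the length of the path, all pairs of histories are compatible. Lemma~\ref{lem:real} completes the proof. \qed

\section{Proofs of Proposition~\ref{prop:gap}, Theorem~\ref{thm:design} and Corollary~\ref{cor:chain}}

\subsection{Proof of Proposition~\ref{prop:gap}}

In a given arm, let $T_Y$ be the first $k$ for which the counterfactual transition at $Y_k$ is the event, with $T_Y=K+1$ if there is none. Define $T_D$ likewise. The event of interest occurs exactly when $T_Y<T_D$. Under (IS), the times in arm $(y,d)$ can be written $T_Y(y)$ and $T_D(d)$. The ordering arguments below are those behind the inequality of \citet{Zohren08}.

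To specify a model we give $(T_Y,T_D)$ in each arm, and let each type of event occur only at its specified time. Such a model satisfies (PS+) if the distribution of $T_Y$ depends only on $y$ and that of $T_D$ only on $d$.

\medskip\noindent\emph{Part (a).} The contrast equals $2-\theta_{01}-\theta_{10}\ge0$. Let $\xi$ be uniform on $\{1,\dots,K\}$. The value $0$ is attained under (IS) by taking $(T_Y,T_D)=(\xi,K+1)$ in all arms.

Under (IS), the data imply $T_Y(0)<T_D(0)$ and $T_Y(1)<T_D(1)$ almost surely. If $T_Y(0)\le T_Y(1)$ then $T_Y(0)<T_D(1)$, and otherwise $T_Y(1)<T_D(0)$. Hence $\theta_{01}+\theta_{10}\ge1$. For equality, take $T_Y(0)=\xi$, let $T_Y(1)$ be the cyclic successor of $\xi$ in $\{1,\dots,K\}$, and put $T_D(\ell)=T_Y(\ell)+1$ for $\ell=0,1$.

Under (PS), compare a mixed arm with the observed arm that has the same $A^D$. This shows that $T_D>1$ almost surely. Comparison with the other observed arm gives $\Pr(T_Y=1)=1/K$. Hence $\theta_{01},\theta_{10}\ge1/K$. For equality, take $(T_Y,T_D)=(\xi,\xi+1)$ in the observed arms. In both mixed arms take $(\xi,\xi)$ if $\xi\ge2$, and $(1,K+1)$ if $\xi=1$. In all four arms $T_Y=\xi$ and $T_D$ is uniform on $\{2,\dots,K+1\}$, so (PS+) holds.

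\medskip\noindent\emph{Part (b).} Let $n=K-1$ and let $\xi$ be uniform on $\{1,\dots,n\}$. Generate the data from the (IS) model
\[
T_Y(0)=\xi,\qquad T_D(0)=T_Y(1)=\xi+1,\qquad T_D(1)=\xi+2 .
\]
Then $\theta_{00}=\theta_{11}=1$ and $\theta_{10}=0$. Every (IS) model with these data satisfies $T_Y(0)<T_D(0)\le T_Y(1)<T_D(1)$ almost surely, so $\theta_{01}=1$.

Under (PS), consider the arm $(0,1)$. Arm $(1,1)$ reaches the node $Y_2$ with probability one, so $T_D>2$ almost surely in arm $(0,1)$ as well. Comparison with arm $(0,0)$ at the event leaves of $Y_1$ and $Y_2$ gives $\Pr(T_Y\le2)\ge2/n$. Hence $\theta_{01}\ge2/n$. For equality, change the displayed model only in arm $(0,1)$, where we take $(T_Y,T_D)=(\xi,\xi)$ if $\xi\ge3$ and $(\xi,\xi+n)$ if $\xi\le2$. Then $T_D$ is still uniform on $\{3,\dots,n+2\}$, so (PS+) holds. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

Theorem~\ref{thm:lp} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. We show that (iii) fails if $E$ is not tree-like.

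\medskip\noindent\emph{Case 1: (C1) fails.} Let $a,b,t\in E$ have three different levels of component $j$, and take $D=\{a,b\}$. Use the tree with a binary $M$ followed by a binary $Y$, where the root belongs to $j$ and the $Y$-nodes belong to no component. The construction is a no-signalling violation of the inequality of \citet{Bonet01}; see \citet{VH19}.

Let $\xi\in\{0,1\}$ be a fair coin and put $M=\xi$ in every arm. In arm $d$, let the outcome with the mediator set to $m$ be
\[
Y(m)=\begin{cases}\xi, & d_j=a_j,\\ 1\{m\ne\xi\}, & d_j=b_j,\\ 1\{m=\xi\}, &\text{otherwise.}\end{cases}
\]
Each $Y(m)$ is a fair coin in every arm, so (PS+) holds. In this model $P_t(M=0,Y=1)=1/2$.

In the data, $M$ is uniform in both arms, $Y=M$ in arm $a$, and $Y=0$ in arm $b$. These data are compatible with (IS): take $Y(0)=0$ and $Y(1)=\xi$, with $M=1-\xi$ at level $b_j$ and $M=\xi$ at all other levels. In any (IS) model, the pair $(Y(0),Y(1))$ is common to all arms. Arm $a$ excludes the value $(1,0)$ and arm $b$ excludes $(1,1)$. So $Y(0)=0$ almost surely and $P_t(M=0,Y=1)=0$. The upper bounds differ.

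\medskip\noindent\emph{Case 2: (C1) holds and (C2) fails.} Two components $i,j$ take two levels each in $E$, in all four combinations. Map all levels of each of these components to $\{0,1\}$, bijectively on the levels that occur in $E$. Use Setting III with $i$ in the role of $A^Y$ and $j$ in the role of $A^D$.

Each model in the proof of Proposition~\ref{prop:gap}(b) transfers to this setting by giving every arm the counterfactuals of its image in $\{0,1\}^2$. Arms that agree at a node have images that agree there, so (IS) and (PS+) are preserved. Choose $D$ and $t$ in $E$ with images $\{(0,0),(1,0),(1,1)\}$ and $(0,1)$. The ordering argument shows that the risk in arm $t$ is $1$ under (IS), while the value $2/(K-1)<1$ is attained under (PS). \qed

\subsection{Proof of Corollary~\ref{cor:chain}}

If $T$ is totally ordered, no two components take both joint values $(0,1)$ and $(1,0)$ in $T\cup\{\mathbf 0,\mathbf 1\}$. This set is then tree-like, and Theorem~\ref{thm:design} applies. Otherwise there are $t,t'\in T$ and components $i,j$ with $(t_i,t_j)=(1,0)$ and $(t'_i,t'_j)=(0,1)$. Transfer Proposition~\ref{prop:gap}(a) as in Case 2. The sum of the risks in arms $t$ and $t'$ is at least $1$ under (IS), but can equal $2/K$ under (PS). \qed

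\section{Proof of Theorem~\ref{thm:tree}}

Write $P_{\ell b}$ for the distribution in the arm with levels $\ell$ and $b$ of the first and second components.

\subsection{At most one change}

It suffices to treat $E=\{0,1\}^2$. Assume (PS), and let the root belong to the first component. Let $C$ be the set of nodes that are leaves or belong to the second component, and all of whose strict ancestors belong to the first. The sets $\Omega_v$, $v\in C$, partition $\Omega$. By hypothesis, all non-leaf nodes at or below a node of $C$ belong to the second component.

Let $v\in C$. The arms $(\ell,0)$ and $(\ell,1)$ agree at all strict ancestors of $v$, so (PS) gives $P_{\ell0}(v)=P_{\ell1}(v)$. Call this value $p_\ell(v)$. For the arms $(0,b)$ and $(1,b)$, Lemma~\ref{lem:ps} gives a solution of \eqref{eq:link}, and it satisfies $\sum_{z\in\Omega_v}x(z)=x(v)=1$. Hence $\sum_{z\in\Omega_v}\max\{P_{0b}(z),P_{1b}(z)\}\le1$, and so
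\[
\sum_{z\in\Omega_v}\min\{P_{0b}(z),P_{1b}(z)\}\ \ge\ \delta(v):=\max\{0,\ p_0(v)+p_1(v)-1\}.
\]
We can therefore choose a measure $\nu_{vb}\le\min(P_{0b},P_{1b})$ on $\Omega_v$ with total mass $\delta(v)$.

There is a coupling $(V_0,V_1)$ of $p_0$ and $p_1$ with $\Pr(V_0=V_1=v)=\delta(v)$ for all $v\in C$. If $\delta$ vanishes identically, this follows from \eqref{eq:strassen} with $R$ the diagonal. If $\delta(v^*)>0$, then $\delta$ vanishes elsewhere, and we can take any coupling in which the events $\{V_0=v^*\}$ and $\{V_1=v^*\}$ cover the probability space.

Given $(V_0,V_1)$, proceed as follows for each $b$. If $V_0=V_1=v$, draw a common leaf $Z_{0b}=Z_{1b}$ with probabilities proportional to $\nu_{vb}$. Otherwise, for each $\ell$, put $v=V_\ell$ and draw $Z_{\ell b}\in\Omega_v$ with probabilities proportional to $P_{\ell b}-\nu_{vb}$. Since $\Pr(V_\ell=v\ne V_{1-\ell})=p_\ell(v)-\delta(v)$, we get $Z_{\ell b}\sim P_{\ell b}$.

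The histories $Z_{\ell0}$ and $Z_{\ell1}$ both pass through $V_\ell$, so they can separate only at a node of the second component. The histories $Z_{0b}$ and $Z_{1b}$ are equal or separate at a node of the first component. The remaining pairs of arms agree nowhere. By Lemma~\ref{lem:real}, the family lies in $\MI(E)$.

\subsection{At least two changes}

After renaming the components, there are nodes $h_1\prec h_2\prec h_3$ such that $h_1$ and $h_3$ belong to the first component and $h_2$ to the second. After relabelling levels, the unobserved arm is $(1,1)$. Give all other nodes fixed transitions, directed towards $h_3$ at its ancestors. At $h_1$ and $h_2$, a history either \emph{continues} towards $h_3$ or moves to a fixed other child. Label two children of $h_3$ by $0$ and $1$.

Let $\xi\in\{0,1\}$ be a fair coin, and let $\oplus$ denote addition modulo $2$. Define two models by their transitions in arm $(\ell,b)$:
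\begin{center}
\begin{tabular}{lccc}
\hline
 & continue at $h_1$ if & continue at $h_2$ if & child of $h_3$\\ \hline
Model 1 & $\ell=0$ or $\xi=1$ & $\xi\oplus b=1$ & $(1-\ell)\,\xi$\\
Model 2 & $\ell=0$ or $\xi=1$ & $\xi=1$ & $(1-\ell)(\xi\oplus b)$\\ \hline
\end{tabular}
\end{center}
Model 1 satisfies (IS). In Model 2, the transition at $h_2$ is a fair coin in every arm, and the joint distribution of the transitions at $h_1$ and $h_3$ does not depend on $b$. So Model 2 satisfies (PS+).

The two models produce the same data. Arm $(0,b)$ always reaches $h_2$, reaches $h_3$ with probability $1/2$, and then moves to child $1-b$. Arm $(1,0)$ reaches $h_2$ with probability $1/2$, and then always reaches $h_3$ and moves to child $0$. The probability $P_{11}(h_3)$ is $0$ in Model 1 and $1/2$ in Model 2, and mixtures give all values in between.

Now take any (IS) model with these data. Let $G_b$ be the event that the transition at $h_2$ under level $b$ is to continue, and let $F$ be the corresponding event at $h_1$ under level $\ell=1$. The arms $(0,0)$ and $(0,1)$ share their transition at $h_3$ but never leave it by the same child. So $G_0\cap G_1$ has probability zero. The data in arm $(1,0)$ show that $F\subseteq G_0$ up to a null set. Hence $P_{11}(h_3)\le\Pr(F\cap G_1)=0$. \qed

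\section{Proof of Theorem~\ref{thm:formula}}

The set $\{\mathbf 0,t,\mathbf 1\}$ is tree-like, so by Theorem~\ref{thm:design} it suffices to work under (IS). The upper bound is obtained from the lower bound for $\Omega\setminus B$. We therefore compute the minimum of $P_t(B)$.

\subsection{Reduction to a coupling of the observed arms}

For $c\in\{0,1\}$, write $w\sim_c z$ if $w=z$ or $c(w\wedge z)\ne c$. This is compatibility for $t$ and the observed arm with all levels equal to $c$. Let
\[
\Gamma(z_0,z_1)=\{w\in\Omega:\ w\sim_0z_0,\ w\sim_1z_1\}.
\]
We need two facts.
\begin{description}
\item[(F1)] If $z_0,z_1\in\Omega_v$, then $\Gamma(z_0,z_1)\subseteq\Omega_v$. Indeed, a leaf $w\notin\Omega_v$ separates from both at the same node $g$, and so violates $w\sim_{c(g)}z_{c(g)}$.
\item[(F2)] Suppose that $z_0\ne z_1$. Put $h=z_0\wedge z_1$, $c=c(h)$ and $v=[h,z_c]$. Then $\Gamma(z_0,z_1)=\{w\in\Omega_v:w\sim_cz_c\}$. Indeed, (F1) and $w\sim_cz_c$ force $w\in\Omega_v$, and every $w\in\Omega_v$ satisfies $w\sim_{1-c}z_{1-c}$ because $w\wedge z_{1-c}=h$.
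\end{description}

Since also $\Gamma(z,z)=\{z\}$, the set $\Gamma(z_0,z_1)$ is never empty. The observed arms agree nowhere. By Lemma~\ref{lem:real}, we may thus couple $P_0$ and $P_1$ arbitrarily and then choose the target history arbitrarily in $\Gamma$. In particular, all data are compatible with (IS).

The target history can be chosen outside $B$ unless the pair lies in $R=\{(z_0,z_1):\Gamma(z_0,z_1)\subseteq B\}$. By \eqref{eq:strassen}, the minimum of $P_t(B)$ is $W(\mathrm{root})-1$, where
\[
W(v)=\max\{P_0(F_0)+P_1(F_1):\ F_0,F_1\subseteq\Omega_v,\ F_0\times F_1\subseteq R\}.
\]

\subsection{A recursion for $W$}

Let $S_c(v)$ be the set of $z\in\Omega_v$ such that every $w\in\Omega_v$ with $w\sim_cz$ lies in $B$. If $c(h)=c$, then $S_c(h)$ is the union of the sets $S_c(v)$ over all $v\in\ch(h)$. If $c(h)\ne c$, it is the union over those children with $\Omega_h\setminus\Omega_v\subseteq B$. Comparing with \eqref{eq:s} gives $P_c(S_c(v))=s_c(v)$. In the situation of (F2),
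\begin{equation}\label{eq:forced}
(z_0,z_1)\in R\iff z_c\in S_c(v).
\end{equation}

Put $q(v)=\max\{P_0(v)+s_1(v),\,P_1(v)+s_0(v)\}$. At a leaf $z$, both $W(z)$ and $q(z)$ equal $P_0(z)+P_1(z)$ if $z\in B$, and $\max\{P_0(z),P_1(z)\}$ otherwise. At a non-leaf node $h$ with $c=c(h)$, we claim that
\begin{equation}\label{eq:W}
W(h)=\max\Big[q(h),\ \max_{v\in\ch(h)}\{W(v)+s_c(h)-s_c(v)\}\Big].
\end{equation}

For the inequality $\ge$, note that $\Omega_h\times S_1(h)$ and $S_0(h)\times\Omega_h$ are contained in $R$ by (F1). This gives $W(h)\ge q(h)$. Next take an optimal pair $(F_0,F_1)$ for a child $v$, and add to $F_c$ the sets $S_c(u)$ for all other children $u$. Every new pair of leaves separates at $h$ and lies in $R$ by \eqref{eq:forced}. The value increases by $s_c(h)-s_c(v)$.

For the inequality $\le$, let $(F_0,F_1)$ be feasible for $W(h)$. There are three cases.
\begin{enumerate}
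\item If $F_{1-c}$ is empty, the value is at most $P_c(h)\le q(h)$.
\item If $F_{1-c}$ meets the subtrees of at least two children, then every $z\in F_c$ separates at $h$ from some member of $F_{1-c}$. By \eqref{eq:forced}, $F_c\subseteq S_c(h)$, and the value is at most $s_c(h)+P_{1-c}(h)\le q(h)$.
\item Otherwise $F_{1-c}$ is nonempty and contained in $\Omega_v$ for one child $v$. By \eqref{eq:forced}, $F_c\cap\Omega_u\subseteq S_c(u)$ for all other children $u$. The parts of $F_0$ and $F_1$ in $\Omega_v$ are feasible for $W(v)$. The value is at most $W(v)+s_c(h)-s_c(v)$.
\end{enumerate}

This proves \eqref{eq:W}. Iterating it and using \eqref{eq:e} gives $W(\mathrm{root})=\max_v\{e(v)+q(v)\}$, which is \eqref{eq:LB}. \qed

\section{The bounds in Settings I and II}\label{app:special}

Let $B=\{Y=y\}$, and let the target give level $c$ to the component of $Y$. Let $N$ consist of the variables up to and including the last one whose component has level $1-c$, and let $k$ be their number. This is the $N$ used in Sections~\ref{sec:previous} and~\ref{sec:relation}.

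By \eqref{eq:s}, $s_{1-c}$ vanishes at all non-leaf nodes. Also $s_c(v)=P_c(\Omega_v\cap B)$ at depth at least $k$, and $s_c(v)=0$ at smaller depth. Hence $e=0$ down to depth $k$. In \eqref{eq:LB}, after subtracting $1$, the root contributes $0$ and the other nodes of depth less than $k$ contribute at most $0$. A node $u$ of depth $k$ contributes $P_{1-c}(u)+P_c(\Omega_u\cap B)-1$ and a nonpositive term. For $v$ below $u$ we have $e(v)=P_c\{(\Omega_u\setminus\Omega_v)\cap B\}$, so each term at $v$ is bounded by one of the two terms at $u$. This gives \eqref{eq:old}.

In the survival version of Setting II(b), take $(A^Y,A^M)=(1,0)$ and let $B$ be death. The values of $s_0$ and $s_1$ in the subtree $L=0$ are as above. At the root, $s_1=P_1(L=1)$ and $s_0=0$, so the root contributes $P_1(L=1)$. The leaf $L=1$ contributes no more than this. In the subtree $L=0$, the function $e$ increases by $P_1(L=1)$. This gives \eqref{eq:surv}. For the complementary event, the leaf $L=1$ has $s_0=s_1=0$, and the calculation leading to \eqref{eq:old} is unchanged.

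\end{document}
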